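# How Many Saliency Maps Make Two Tasks Equal? A Tight Bound for Saliency-Regularized Multi-Task Learning with GELU Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Saliency-regularized deep multi-task learning couples task-specific heads through their input gradients. It rests on the fact that two heads which vanish at the origin and have the same gradient everywhere are equal. Training, however, compares gradients at finitely many points. We determine how many points are needed when the feature extractor is fixed, agreement is exact, and each head has one hidden layer of $m\ge2$ GELU neurons on $K$ features. The answer is $\Theta(K\log m+m)$, and it is $(1+o(1))K\log_2m$ when $K\ge m\to\infty$. The lower bound holds for every sample. The upper bound holds for Lebesgue-almost every sample, simultaneously for all weights. The best earlier guarantee we know of requires order $Km$ points, which is also what comparing predictions requires. The lower bound extends to sigmoid, tanh, softplus and SiLU heads. The upper bound cannot extend to all analytic activations, since sine heads need $\Omega(K\sqrt m)$ points.

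**Keywords:** Multi-task Learning, Saliency, Identifiability, Lower Bounds

## 1 Introduction

*Multi-task learning* (MTL) often expresses task relatedness by penalizing the distance between parameters [11]. This is awkward for neural networks, where very different parameters can give the same function. Bai and Zhao [1] proposed *saliency-regularized deep multi-task learning* (SRDML), which instead penalizes the distance between the gradients of the heads with respect to the shared features. Their Theorem 1 justifies this choice: two $C^1$ heads that vanish at the origin are equal exactly when their gradients agree at every input.

The training objective sees only $n$ inputs. We ask how far that theorem can be improved by replacing "every input" with a finite sample. Three difficulties arise.

**(1) Both heads are trained.** Neither head is fixed or generic, and the two can adapt to the sample together. A guarantee must cover all pairs at once.

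**(2) Counting equations is misleading.** A head of width $m$ on $K$ features has about $Km$ parameters, and each saliency map gives $K$ equations. This suggests that $O(m)$ points suffice. However, two different heads can have equal gradients on an entire hypersurface. General identifiability theorems therefore credit each point with only one equation, and require order $Km$ points [2, 3].

**(3) The activation matters.** An algebraic identity satisfied by the activation can create additional points of agreement. A sharp bound must rule out such identities.

This paper finds the correct order for GELU heads. First, we construct, for every sample of up to roughly $K\log_2m$ points, two different heads with identical saliency on the sample. Second, we prove that $K\log_2m+O(K+m)$ generic points exclude all such pairs. Third, we deduce a finite-sample version of the theorem of Bai and Zhao for any number of tasks. Finally, we show that the upper bound fails if saliency is replaced by predictions, or GELU by the sine.

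## 2 Related Work

**Identifiability from finite samples.** Sontag [2] proved that $2P+1$ generic experiments separate the members of an analytic family with $P$ parameters. The finite witness theorem of Amir et al. [3] is a broad form of this principle. These results apply to gradients as well as values, and are the closest to ours. Recent work of Grohs and Trödler [4] on tanh networks also uses $2P+1$ generic values. Xia and Xu [6] construct explicit samples of size exponential in the width for sigmoid and tanh. No finite set of values identifies all ReLU networks of a given width [5, 6].

**Learning from saliency.** Czarnecki et al. [7] study training with derivatives, and suggest heuristically that derivatives can reduce the sample size by a factor of about the input dimension. Milli et al. [8] and Fornasier et al. [9] recover a fixed, nondegenerate network from queries that give exact or approximate derivatives. Pukdee et al. [10] bound the Rademacher complexity of networks under gradient constraints. None of these gives a single sample that works for all pairs of width-$m$ networks.

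**Sources of the techniques.** Our construction combines Baum's grouping of points on hyperplanes [18], the switching components of discrete tomography [16], and the Borsuk–Ulam argument used for nonlinear widths [19]. Lemma 1 follows Ax's method for functional transcendence [12], with the Lie-algebraic viewpoint of [13]. It ends with Liouville's classical argument about the Gaussian integral [14]. Lemma 3 is essentially known: it is an entropy form of the discrete Brascamp–Lieb inequality [15], which we prove for the real subspaces we need. The strategy of passing from genericity to sparsity and then to a logarithmic bound has precedents in [16, 17].

## 3 Proposed Method

We first formulate the problem, then explain the ideas behind the two bounds and connect them to the SRDML objective.

### 3.1 Problem Formulation

Task $t$ is predicted by $f_t\circ h$, where $h$ is a shared feature extractor with values in $\mathbb R^K$. We fix $h$ and write $X=(x_1,\dots,x_n)\in(\mathbb R^K)^n$ for the features of the training inputs. As in the experiments of [1], each head has one hidden layer. The class $\mathcal N_m$ consists of the functions

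$$
f(x)=\sum_{j=1}^m a_j\big[\sigma(\langle w_j,x\rangle+b_j)-\sigma(b_j)\big],\qquad a_j,b_j\in\mathbb R,\quad w_j\in\mathbb R^K .
$$

The subtracted constant gives the normalization $f(0)=0$ of [1]. GELU [21] means the exact activation $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function and $\varphi=\Phi'$ is its density.

**Definition 1.** A sample $X$ is *determining* if, for all $f_1,f_2\in\mathcal N_m$,

$$
\nabla f_1(x_i)=\nabla f_2(x_i)\ \text{ for } i=1,\dots,n\quad\Longrightarrow\quad f_1=f_2\ \text{ on }\mathbb R^K .
$$

Let $n^*(K,m)$ be the least $n$ for which Lebesgue-almost every sample is determining.

Our *goal* is to find $n^*(K,m)$.

### 3.2 Motivations

**Key Idea 1: Doubling the width hides another hyperplane.** Let $y$ be a linear form. The function $\sigma(\ell+y)-\sigma(\ell-y)$ vanishes on the hyperplane $\{y=0\}$. Its gradient there is normal to the hyperplane, so the $K$ equations at a sample point collapse to one. A $k$-fold difference does this on $k$ hyperplanes with $2^k$ neurons. We then need only $O(k)$ such differences to solve the remaining scalar equations.

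**Assumption 1.** The activation $\sigma$ is real analytic on $\mathbb R$, and $\sigma',\sigma'',\dots$ are linearly independent.

Sigmoid, tanh, softplus and SiLU satisfy this assumption. Indeed, they have complex singularities, whereas solutions of linear differential equations with constant coefficients are entire. GELU also satisfies it: $\sigma'(t)\to1$ as $t\to\infty$, and for $p\ge2$ the derivative $\sigma^{(p)}$ is $\varphi$ times a polynomial of degree $p$.

Let $k(m)$ be the largest integer $k\ge0$ with $k2^k\le m$. For $m\ge2$, we have $k(m)\ge\max\{1,\ \log_2m-\log_2\log_2m-1\}$.

**Theorem 1 (Lower bound).** *Under Assumption 1, no sample of size*

$$
n\le\max\{(K-1)\,k(m),\ 2m-1\}
$$

*is determining.*

*Proof.* See Appendix A.1. ∎

**Key Idea 2: Hiding many points forces neurons to collide.** Two neurons *collide* at $x_i$ if their pre-activations there agree up to sign. The construction above uses many collisions. For GELU, we show that they are unavoidable. If two different heads have equal saliency on a generic sample, then in some nonempty set of neurons, every neuron collides with another at all but $O(K+m)$ points. An entropy inequality then shows that, after $O(m)$ further points are discarded, this set must double in size for every $K+1$ points.

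### 3.3 Objective Function

With the Euclidean distance and task weights $\omega_{st}\ge0$, the SRDML regularizer on $X$ is

$$
\mathcal R_X=\sum_{1\le s<t\le T}\omega_{st}\,d_X(f_s,f_t),\qquad
d_X(f_s,f_t)^2=\sum_{i=1}^n\|\nabla f_s(x_i)-\nabla f_t(x_i)\|^2 .
$$

In the range of Theorem 1, there are unequal heads with $\mathcal R_X=0$ for every $\omega$. Scaling their outer weights makes them arbitrarily far apart as functions. No regularization coefficient can penalize this difference.

## 4 Theoretical Analysis

We now give the matching upper bound and compare it with other ways of coupling tasks. The proofs are in the appendix.

### 4.1 Sample Size Bound

**Theorem 2 (Upper bound).** *Let $\sigma$ be GELU and let $K,m\ge1$. If*

$$
n>(K+1)\log_2(4m)+K+8m, \tag{1}
$$

*then Lebesgue-almost every sample of size $n$ is determining.*

Together, Theorems 1 and 2 give the threshold.

**Corollary 1.** *For GELU heads, $n^*(K,m)=\Theta(K\log m+m)$ uniformly over $K\ge1$ and $m\ge2$. If $m\to\infty$ and $m=o(K\log m)$, then*

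$$
n^*(K,m)=(1+o(1))\,K\log_2m .
$$

**Corollary 2.** *Let the heads be GELU networks in $\mathcal N_m$. Suppose that $x_1,\dots,x_n$ are independent, have densities on $\mathbb R^K$, and that (1) holds. Almost surely, both of the following hold.*

1. *For every $T$ and every $\omega$ whose positive entries form a connected graph, $\mathcal R_X=0$ if and only if $f_1=\dots=f_T$.*
2. *For every $\rho>0$ there are $C,\gamma>0$, depending on $X,K,m,\rho$, such that all heads with parameters in $[-\rho,\rho]$ satisfy*
$$
\|f_s-f_t\|_{L^2([-\rho,\rho]^K)}\le C\,d_X(f_s,f_t)^\gamma .
$$

We make two remarks. **1).** The sample size does not depend on the number of tasks. **2).** Take the width $m=128$ used in [1] and, for illustration, $K=512$. No sample of 2,044 points is determining, while almost every sample of 6,154 points is. The bound $2P+1$, with $P=m(K+2)$, requires 131,585 points.

### 4.2 Relation with Other MTL Frameworks

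**Comparing predictions.** One could also couple tasks through their predictions on the sample. A standard dimension argument shows that this needs as many points as there are parameters, up to a constant.

**Proposition 1.** *For GELU and every sample of size $n<Km$, two different heads in $\mathcal N_m$ take the same values on the sample.*

By [2], order $Km$ generic values suffice. Saliency therefore reduces the required sample size by a factor of $\Theta(\min\{K,\ m/\log m\})$. In this setting, a saving of order $K$, as suggested in [7], occurs exactly when $K=O(m/\log m)$.

**Other activations.** Analyticity alone cannot give Theorem 2.

**Proposition 2.** *For $\sigma=\sin$, no sample of size $n<K\lfloor\sqrt{2m}\rfloor$ is determining.*

For ReLU no finite sample is determining, since a neuron can be inactive on the whole sample.

## 5 Conclusion

For one-hidden-layer GELU heads on fixed features, the equivalence between equal saliency and equal tasks already holds on $\Theta(K\log m+m)$ generic points. No placement of the points improves this order, and the leading constant is sharp when $K\ge m\to\infty$. Whether the same upper bound holds for sigmoid, tanh, softplus or SiLU remains open. So does the second-order term for GELU, where our bounds differ by $O(K\log\log m+K+m)$.

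# Appendix

## A Theoretical Proof

We use the Borsuk–Ulam theorem in the following form: if $n<N$, every continuous odd map from a sphere centered at $0$ in $\mathbb R^N$ to $\mathbb R^n$ has a zero.

### A.1 Proof of Theorem 1

Any $q$ linearly independent functions have an invertible evaluation matrix at some $q$ points. We use this fact in both cases below.

**Case 1: $n\le2m-1$.** Choose $b_1,\dots,b_{2m}$ so that $(\sigma^{(p)}(b_l))_{p,l=1}^{2m}$ is invertible. The translates $\sigma'(\cdot+b_l)$ are then linearly independent. Fix $w\ne0$. The $n$ linear equations

$$
\sum_{l=1}^{2m}a_l\,\sigma'(\langle w,x_i\rangle+b_l)=0
$$

have a solution $a\ne0$. The function $\sum_la_l[\sigma(\langle w,x\rangle+b_l)-\sigma(b_l)]$ is nonconstant and has zero gradient on the sample. It is a difference of two members of $\mathcal N_m$.

**Case 2: $1\le n\le(K-1)k$, where $k=k(m)$.** Split the sample into $k$ groups of at most $K-1$ points. Choose a nonzero linear form $y_q$ vanishing on group $q$. Choose $b_1,\dots,b_k$ so that

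$$
\big(\sigma^{(k+2e+1)}(b_l)\big)_{0\le e<k,\ 1\le l\le k}\quad\text{is invertible.} \tag{2}
$$

For a tuple of linear forms $u=(u_1,\dots,u_k)\in\mathbb R^{kK}$, define

$$
g_u(x)=\sum_{l=1}^k\ \sum_{\tau=\pm1}\ \sum_{s\in\{\pm1\}^k}\tau s_1\cdots s_k\ \sigma\Big(b_l+\tau u_l(x)+\sum_{q=1}^ks_qy_q(x)\Big).
$$

There are $k2^k\le m$ terms of each sign, and $g_u(0)=0$. Hence $g_u=f_1-f_2$ with $f_1,f_2\in\mathcal N_m$.

*The function $g_u$ is nonzero for all small $u\ne0$.* We have $g_0=0$. Near $x=0$, the differential of $u\mapsto g_u$ at $u=0$ is

$$
\dot g_u(x)=2\sum_{p\ge0}Q_p(x)\sum_{l=1}^k\sigma^{(p+1)}(b_l)\,u_l(x),
\qquad
Q_p=\frac1{p!}\sum_s s_1\cdots s_k\Big(\sum_qs_qy_q\Big)^p .
$$

By the multinomial theorem, $Q_p=2^k\sum_\alpha y^\alpha/\alpha!$, summed over the multi-indices with $|\alpha|=p$ and all entries odd. Thus $Q_{k+2e}$ is $y_1\cdots y_k$ times a nonzero polynomial in $y_1^2,\dots,y_k^2$ with nonnegative coefficients. In particular, $Q_{k+2e}$ is a nonzero function of $x$.

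The term of index $p$ in $\dot g_u$ is homogeneous of degree $p+1$. So $\dot g_u=0$ implies $\sum_l\sigma^{(k+2e+1)}(b_l)u_l=0$ for every $e\ge0$, and (2) gives $u=0$.

The linear map $u\mapsto\dot g_u$ is therefore injective, and remains so after evaluation at a suitable finite set of inputs. Consequently, for some $\varepsilon>0$, we have $g_u\ne0$ whenever $\|u\|=\varepsilon$.

*Some such $u$ gives zero gradient on the sample.* Write

$$
g_u(x)=\Gamma\big(u_1(x),\dots,u_k(x),y_1(x),\dots,y_k(x)\big).
$$

The function $\Gamma$ is odd in its first $k$ arguments jointly, and in each of its last $k$ arguments separately. It vanishes whenever the argument $y_q$ is zero, and so do all its first partial derivatives except possibly the one in $y_q$. For $x_i$ in group $q$, this gives

$$
\nabla g_u(x_i)=c_i(u)\,\nabla y_q ,
$$

where the scalar $c_i(u)$ is continuous and odd in $u$. Since $n<kK$, the Borsuk–Ulam theorem gives $u$ with $\|u\|=\varepsilon$ and $c_1(u)=\dots=c_n(u)=0$. ∎

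### A.2 Proof of Theorem 2

Write GELU as $\sigma(t)=t/2+\psi(t)$. The function $\psi$ is even, and

$$
\psi'(t)=\Phi(t)-\tfrac12+t\varphi(t).
$$

We first prove three lemmas. The first says that, in the absence of collisions, each independent gradient equation costs one dimension.

**Lemma 1.** *Let $Z\subset\mathbb R^K$ be a connected analytic submanifold of dimension $d$ whose affine hull has dimension $e$. Let $\ell_1,\dots,\ell_N$ be affine functions whose restrictions to $Z$ are nonconstant and pairwise distinct up to sign. If $v_1,\dots,v_N\in\mathbb R^K$ and $\sum_j\psi'(\ell_j)v_j$ is constant on $Z$, then*

$$
\dim\operatorname{span}\{v_1,\dots,v_N\}\le e-d .
$$

*Proof.* We may assume $N\ge1$, so that $d\ge1$. Let $\mathbb M$ be the field of real meromorphic germs at a point of $Z$. Local coordinates give derivations $\partial_1,\dots,\partial_d$ of $\mathbb M$, whose common field of constants is $\mathbb R$.

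Let $\Omega$ be the $\mathbb M$-vector space of Kähler differentials of $\mathbb M$ over $\mathbb R$. Throughout this proof, $\mathrm d$ denotes the *algebraic* differential. We use the following standard facts [12, 22].

- Elements of $\mathbb M$ are algebraically dependent over $\mathbb R$ if and only if their differentials are linearly dependent over $\mathbb M$.
- There is an $\mathbb M$-linear map $\mathrm{ev}:\Omega\to\mathbb M^d$ with $\mathrm{ev}(\mathrm du)=(\partial_au)_{a\le d}$.
- There are Lie derivatives $D_a$ on $\Omega$ with $D_a(u\,\mathrm dv)=(\partial_au)\,\mathrm dv+u\,\mathrm d(\partial_av)$.
- There is an exterior derivative with $\mathrm d(u\,\mathrm dv)=\mathrm du\wedge\mathrm dv$.

Put $\varphi_j=\varphi(\ell_j)$ and $\Phi_j=\Phi(\ell_j)$, and define

$$
\eta_j=\frac{\mathrm d\varphi_j}{\varphi_j}+\ell_j\,\mathrm d\ell_j,\qquad
\alpha_j=\mathrm d\Phi_j-\varphi_j\,\mathrm d\ell_j-\Phi_j\eta_j .
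$$

We have $\partial_a\varphi_j=-\ell_j\varphi_j\partial_a\ell_j$ and $\partial_a\Phi_j=\varphi_j\partial_a\ell_j$. It follows that $\mathrm{ev}$ kills both forms, that $D_a\eta_j=0$, and that

$$
D_a(\mathrm d\Phi_j-\varphi_j\,\mathrm d\ell_j)=(\partial_a\ell_j)\,\mathrm d\varphi_j-(\partial_a\varphi_j)\,\mathrm d\ell_j=(\partial_a\Phi_j)\,\eta_j .
$$

Hence $D_a\alpha_j=0$ as well. Direct calculation also gives

$$
\mathrm d\eta_j=0,\qquad \mathrm d\alpha_j=\eta_j\wedge\alpha_j. \tag{3}
$$

Let $L_0$ be the real span of the $\eta_j$, and let $L$ be the real span of all the $\eta_j$ and $\alpha_j$.

*Step 1: Elements of $L$ that are independent over $\mathbb R$ are independent over $\mathbb M$.* Otherwise, take a shortest $\mathbb M$-linear relation, normalized so that one coefficient is $1$. Applying $D_a$ gives a shorter relation, which must be trivial. Thus all the coefficients are real, a contradiction.

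*Step 2: Each $\eta_j$ is nonzero, and $\eta_j=\eta_k$ implies that $\ell_j^2-\ell_k^2$ is constant.* If $\mathrm d(\exp(-q))/\exp(-q)+\mathrm dq=0$ for an analytic germ $q$, then $q$ and $\exp(-q)$ are algebraically dependent. This forces $q$ to be constant, because a nonconstant germ takes an interval of values. Apply this to $q=\ell_j^2/2$ and to $q=(\ell_j^2-\ell_k^2)/2$.

*Step 3: The $\alpha_j$ are independent over $\mathbb R$ modulo $L_0$.* Let

$$
\mathcal C=\Big\{c\in\mathbb R^N:\sum_jc_j\alpha_j\in L_0\Big\}.
$$

For $c\in\mathcal C$, equation (3) gives

$$
\sum_jc_j\,\eta_j\wedge\alpha_j=0. \tag{4}
$$

By Step 1, any real linear functional $\lambda$ on $L$ extends to an $\mathbb M$-linear functional on $\Omega$. Contracting (4) with it gives

$$
\sum_jc_j\lambda(\eta_j)\alpha_j=\sum_jc_j\lambda(\alpha_j)\eta_j\in L_0 .
$$

Thus $(c_j\lambda(\eta_j))_j\in\mathcal C$.

Suppose $\mathcal C\ne0$. Take a nonzero $c\in\mathcal C$ of minimal support $I$, and relabel so that $1\in I$. For every $\lambda$, the vector $(c_j\lambda(\eta_j-\eta_1))_j$ lies in $\mathcal C$ and has smaller support, so it is zero. Hence $\eta_j=\eta_1$ for all $j\in I$. Now (4) and Steps 1 and 2 give

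$$
\sum_{j\in I}c_j\alpha_j=c_0\eta_1\qquad\text{for some }c_0\in\mathbb R. \tag{5}
$$

Put $t=\ell_1$, which is transcendental over $\mathbb R$. By Step 2, for $j\in I$ we have $\ell_j^2=t^2+s_j$ and $\varphi_j=\kappa_j\varphi_1$, with real $s_j$ and $\kappa_j$. For $j\ne1$ we have $s_j\ne0$, because $\ell_j\ne\pm t$. Set

$$
u=\frac{c_0+\sum_{j\in I}c_j\Phi_j}{\varphi_1}.
$$

Since $\mathrm d\ell_j=(t/\ell_j)\,\mathrm dt$, equation (5) becomes

$$
\mathrm du=\Big(tu+c_1+\sum_{j\in I\setminus\{1\}}c_j\kappa_j\frac t{\ell_j}\Big)\mathrm dt .
$$

Thus $u$ is algebraic over $\mathbb R(t)$, and its derivative with respect to $t$ is the expression in parentheses.

Take the normalized trace from the finite extension $\mathbb R(t,u,(\ell_j)_{j\in I})$ to $\mathbb R(t)$. This trace commutes with differentiation. It kills $t/\ell_j$ for $j\ne1$, because $t^2+s_j$ is not a square in $\mathbb R(t)$. The normalized trace of $u$ is therefore a rational function $R$ with

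$$
R'=tR+c_1,\qquad c_1\ne0 .
$$

At a complex pole of $R$, the left side would have a pole of higher order than the right side. So $R$ is a polynomial. Comparing degrees gives $R=0$, and then $c_1=0$. This contradiction proves Step 3.

*Step 4: Counting dimensions.* Let $P_0$ be the $\mathbb M$-span of the $\eta_j$. Let $P$ be the span of $P_0$ and the differentials of the $K$ coordinate functions restricted to $Z$. Then $\dim P/P_0\le e$. Since $Z$ has dimension $d$, the map $\mathrm{ev}$ induces a surjection $P/P_0\to\mathbb M^d$. Its kernel has dimension at most $e-d$.

The formula for $\psi'$ shows that $\alpha_j\equiv\mathrm d(\psi'(\ell_j))$ modulo $P$. Let $c$ lie in the row space of the matrix with columns $v_j$. Then $\sum_jc_j\psi'(\ell_j)$ is constant, so $\sum_jc_j\alpha_j$ lies in $P\cap\ker\mathrm{ev}$. By Steps 1 and 3, a basis of the row space gives forms that are independent over $\mathbb M$ modulo $P_0$. The rank of the matrix is therefore at most $e-d$. ∎

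The next lemma limits the collisions that can persist as the sample moves. A *box* is a product of open intervals.

**Lemma 2.** *Let $\mathcal U\subset(\mathbb R^K)^n$ be a box. Let $F$ be a finite-dimensional real space of analytic maps $X\mapsto\ell^X$ from $\mathcal U$ to the affine functions on $\mathbb R^K$. Put*

$$
V_i=\{\ell\in F:\ \ell^X(x_i)=0\text{ for all }X\in\mathcal U\}.
$$

*There is a set $J\subset\{1,\dots,n\}$ with $|J|\le\dim F$ such that every subspace $F'\subset F$ satisfies*

$$
\sum_{i\notin J}\dim(V_i\cap F')\le(K+1)\dim F' .
$$

*Proof.* The *$J$-slice* through $X$ consists of the samples in $\mathcal U$ that agree with $X$ at all indices outside $J$. Let $F_J(X)$ be the subspace of $F$ that vanishes on this slice. It is the common kernel of linear functionals that depend continuously on $X$, so its dimension is upper semicontinuous. Hence, on some smaller box $\mathcal U'$, this dimension is a constant $d_J$ for every $J$.

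Suppose that $d_{J\cup\{i\}}=d_J$ for every $i\notin J$. Then $F_J(X)=F_{J\cup\{i\}}(X)$ on $\mathcal U'$ for every $i$, and the right side does not depend on $x_i$. So $F_J(X)$ is the same subspace for all $X\in\mathcal U'$. Its elements vanish on $\mathcal U'$, and analyticity gives $d_J=0$.

Starting from $J=\varnothing$, we can therefore lower $d_J$ by adding one index at a time until it is zero. This gives $J$ with $|J|\le\dim F$ and $d_J=0$.

Fix $X^\circ\in\mathcal U'$. It suffices to prove that the linear map

$$
\bigoplus_{i\notin J}(V_i\cap F')\to\mathbb R^{K+1}\otimes F',\qquad(\ell_i)\mapsto\sum_{i\notin J}(x_i^\circ,1)\otimes\ell_i
$$

is injective. If $(\ell_i)$ lies in its kernel, then $\sum_{i\notin J}\ell_i^X(x_i^\circ)=0$ for all $X$. Since $\ell_i^X(x_i)=0$, we obtain

$$
\sum_{i\notin J}\langle\nabla\ell_i^X,\ x_i-x_i^\circ\rangle=0\qquad\text{for all }X\in\mathcal U,
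$$

where $\nabla\ell_i^X$ is the weight vector of the affine function $\ell_i^X$.

Differentiate this identity in $x_i$, for $i\notin J$, at any point of the $J$-slice through $X^\circ$. The result is $\nabla\ell_i^X=0$. Together with $\ell_i^X(x_i)=0$, this shows that $\ell_i$ vanishes on the slice. Hence $\ell_i\in F_J(X^\circ)=0$. ∎

The last lemma is the discrete Brascamp–Lieb inequality mentioned in Section 2. Entropy is measured in bits.

**Lemma 3.** *Let $(V_i)$ be finitely many subspaces of a finite-dimensional real space $F$. Suppose that $\sum_i\dim(V_i\cap F')\le B\dim F'$ for every subspace $F'\subset F$. Then every finitely supported random element $Y$ of $F$ satisfies*

$$
\sum_iH(Y\mid Y\bmod V_i)\le B\,H(Y).
$$

*Proof.* Put $G(V)=H(Y\mid Y\bmod V)$. This function is nondecreasing and takes finitely many values, with $G(0)=0$ and $G(F)=H(Y)$.

The pair $(Y\bmod V,\ Y\bmod V')$ carries the same information as $Y\bmod(V\cap V')$. Each member of the pair determines $Y\bmod(V+V')$. Submodularity of entropy therefore gives

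$$
G(V)+G(V')\le G(V\cap V')+G(V+V'). \tag{6}
$$

Build a chain $0=F_0\subsetneq\dots\subsetneq F_q=F$ by choosing $F_k\supsetneq F_{k-1}$ to maximize

$$
\mu_k=\frac{G(F_k)-G(F_{k-1})}{\dim F_k-\dim F_{k-1}} .
$$

Since $F_{k+1}$ was also a candidate at step $k$, we have $\mu_1\ge\dots\ge\mu_q\ge\mu_{q+1}:=0$. For any $V$, inequality (6) and the choice of $F_k$ give

$$
\begin{aligned}
G(V\cap F_k)-G(V\cap F_{k-1})&\le G\big((V\cap F_k)+F_{k-1}\big)-G(F_{k-1})\\
&\le\mu_k\big[\dim(V\cap F_k)-\dim(V\cap F_{k-1})\big].
\end{aligned}
$$

Sum over $k$ and over $V=V_i$. Summation by parts yields

$$
\sum_iG(V_i)\le\sum_k(\mu_k-\mu_{k+1})\sum_i\dim(V_i\cap F_k)\le B\sum_k(\mu_k-\mu_{k+1})\dim F_k=B\,G(F).
$$

This is the claim. ∎

**Proof of Theorem 2.** Merge neurons that agree up to sign, and remove those that are constant or have zero coefficient. Up to an additive constant, any difference of two heads then has the form

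$$
g_\theta(x)=\langle v,x\rangle+\sum_{j=1}^Ma_j\psi(\ell_j(x)),\qquad\ell_j(x)=\langle w_j,x\rangle+b_j,
$$

where $M\le2m$, $a_j\ne0$, $w_j\ne0$, and $\ell_j\ne\pm\ell_k$ for $j\ne k$. For each $M$, these parameters $\theta$ form an open set $\Theta_M$. If $M=0$, a zero gradient at one point already forces the two heads to be equal.

Fix $1\le M\le2m$. Suppose that the analytic set

$$
\mathcal I=\{(\theta,X)\in\Theta_M\times(\mathbb R^K)^n:\ \nabla g_\theta(x_i)=0\text{ for all }i\}
$$

projects onto a set of samples that is not Lebesgue-null. It suffices to prove

$$
n\le(K+1)\log_2(2M)+K+4M, \tag{7}
$$

since this contradicts (1).

*Step 1: An analytic family of counterexamples.* A real analytic set is a countable union of analytic submanifolds [20]. By Sard's theorem, the projection to the samples is a submersion at some point of one of them. So there are a box $\mathcal U$ and an analytic map $X\mapsto\theta(X)$ with $(\theta(X),X)\in\mathcal I$ for all $X\in\mathcal U$.

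Regard each neuron as an analytic map $X\mapsto\ell_j^X$. Let $F$ be the real span of these $M$ maps, and define $V_i\subset F$ as in Lemma 2. Let

$$
S=\{\pm\ell_1,\dots,\pm\ell_M\}\subset F,
$$

which has $2M$ elements. After shrinking $\mathcal U$, we may assume the following.

- **(a)** The map $\theta$ has constant rank $p$.
- **(b)** The span of $w_1,\dots,w_M$ has constant dimension $r\ge1$.
- **(c)** For all $\ell,\ell'\in S$ and all $i$, the function $X\mapsto(\ell-\ell')^X(x_i)$ vanishes either everywhere or nowhere.

The equation $\nabla g_\theta(x_1)=0$ puts $v$ in the span of the $w_j$. Matrices of size $M\times K$ and rank $r$ form a manifold of dimension $r(K+M-r)$. Counting also $v$, the $a_j$ and the $b_j$, we get

$$
p\le r(K+M-r)+r+2M\le\beta r,\qquad\text{where }\beta=K+3M .
$$

*Step 2: A small subspace for each sample point.* A nonempty fiber of $\theta$ is an analytic manifold of dimension $nK-p$. Choose a point $X^\circ$ of such a fiber near which each projection $X\mapsto x_i$, restricted to the fiber, has constant rank $d_i$. The image of this projection contains a connected analytic submanifold $Z_i$ of dimension $d_i$ through $x_i^\circ$.

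The network $g=g_{\theta(X^\circ)}$ has zero gradient on every $Z_i$. Moreover, $nK-p\le\sum_id_i$, so

$$
\sum_i(K-d_i)\le\beta r. \tag{8}
$$

Evaluate all parameters at $X^\circ$. For $\ell=\pm\ell_j\in S$, write $w_\ell=\pm w_j$ and $a_\ell=a_j$. Let $W$ be the span of the $w_j$. Let $N_i$ be the space of all $w\in W$ for which $\langle w,\cdot\rangle$ is constant on $Z_i$. If the affine hull of $Z_i$ has dimension $e_i$, then $\dim N_i\le K-e_i$.

Partition the elements $\ell\in S$ with $w_\ell\notin N_i$ into classes according to the restriction of $\ell^{X^\circ}$ to $Z_i$. These restrictions are nonconstant, so the classes come in pairs $C\ne-C$. Let $\ell_C$ be the common restriction in class $C$, and put

$$
v_C=\sum_{\ell\in C}a_\ell w_\ell .
$$

Since $\psi'$ is odd, the equation $\nabla g=0$ on $Z_i$ reads $\sum_C\psi'(\ell_C)v_C=-v$, where one class is taken from each pair. By Lemma 1, the vectors $v_C$ span a space of dimension at most $e_i-d_i$. Therefore

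$$
U_i=N_i+\operatorname{span}\{v_C\}\subset W
$$

has dimension at most $K-d_i$. By (8),

$$
\sum_i\dim U_i\le\beta\dim W. \tag{9}
$$

These subspaces have the following property:

$$
\ell\in S,\ w_\ell\notin U_i\quad\Longrightarrow\quad\exists\,\ell'\in S\setminus\{\ell\}:\quad\ell-\ell'\in V_i,\quad w_\ell-w_{\ell'}\in U_i. \tag{10}
$$

Indeed, such an $\ell$ belongs to a class $C$. If $C=\{\ell\}$, then $a_\ell w_\ell=v_C\in U_i$, which is false. So $C$ contains some $\ell'\ne\ell$. The two affine functions agree on $Z_i$, which gives $w_\ell-w_{\ell'}\in N_i\subset U_i$. They agree in particular at $x_i^\circ$, so (c) gives $\ell-\ell'\in V_i$.

*Step 3: A set of neurons that collide at most sample points.* Among the subspaces $\Lambda\subset W$ that maximize

$$
\Psi(\Lambda)=\sum_i\dim(U_i\cap\Lambda)-\beta\dim\Lambda,
$$

choose one of least dimension. By (9), $\Psi(W)\le0=\Psi(0)$, so $\Lambda\ne W$. Hence

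$$
S'=\{\ell\in S:\ w_\ell\notin\Lambda\}
$$

is nonempty.

Fix $\ell\in S'$. Whenever $w_\ell\in U_i+\Lambda$, enlarging $\Lambda$ to $\Lambda+\mathbb Rw_\ell$ raises $\dim(U_i\cap\Lambda)$ by one. By the maximality of $\Psi(\Lambda)$, this happens for at most $\beta$ indices $i$.

For every other $i$, property (10) provides a partner $\ell'$. This partner lies in $S'$, since $w_{\ell'}\in\Lambda$ would imply $w_\ell\in U_i+\Lambda$. Thus, for all but at most $\beta$ indices $i$, the coset $\ell+V_i$ contains at least two elements of $S'$.

*Step 4: Entropy.* Take $J$ from Lemma 2, so that $|J|\le M$. Let $Y$ be uniform on $S'$. By Step 3,

$$
\sum_{i\notin J}H(Y\mid Y\bmod V_i)=\mathbb E\sum_{i\notin J}\log_2|S'\cap(Y+V_i)|\ \ge\ n-M-\beta .
$$

By Lemmas 2 and 3, the left side is at most $(K+1)H(Y)\le(K+1)\log_2(2M)$. Since $M+\beta=K+4M$, this proves (7). ∎

### A.3 Proof of Corollary 2

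By Theorem 2, the sample is almost surely determining. If $\mathcal R_X=0$, the heads at the two ends of each edge of positive weight are equal. Connectivity makes all heads equal. The converse is immediate.

For the second claim we use the Łojasiewicz inequality [20]. If $A$ and $B$ are analytic near a compact cube, and $A$ vanishes at every zero of $B$ in the cube, then $|A|\le C|B|^\gamma$ on the cube for some $C,\gamma>0$. Apply this to

$$
A=\|f_s-f_t\|_{L^2([-\rho,\rho]^K)}^2,\qquad B=d_X(f_s,f_t)^2 .
$$

Both are analytic in the parameters of the two heads. The condition on zeros holds because $X$ is determining. ∎

### A.4 Proofs for Section 4.2

**Proof of Proposition 1.** For a tuple of linear forms $u\in\mathbb R^{mK}$, put

$$
g_u=\sum_{l=1}^m\big[\sigma(l+u_l)-\sigma(l-u_l)\big].
$$

This is a difference of two heads and is odd in $u$. Since $n<mK$, the Borsuk–Ulam theorem gives $u\ne0$ with $g_u(x_i)=0$ for all $i$.

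The affine functions $l\pm u_l$ with $u_l\ne0$ are nonconstant and pairwise distinct up to sign. If $g_u$ were identically zero, Lemma 1 applied to $\nabla g_u$ with $Z=\mathbb R^K$ would force all their weight vectors to vanish. This contradicts $u\ne0$. ∎

**Proof of Proposition 2.** Let $k=\lfloor\sqrt{2m}\rfloor$. For a tuple of linear forms $u\in\mathbb R^{kK}$, put $G_u=\sum_{l=1}^k2^l\sin u_l$. Since $n<kK$, the Borsuk–Ulam theorem gives $u\ne0$ with $G_u(x_i)=0$ for all $i$.

Merge the nonzero frequencies that agree up to sign. Each resulting coefficient is a nonempty signed sum of distinct powers of two, and so is nonzero. Hence $G_u\ne0$.

The nonzero function $G_u^2$ vanishes at the origin and has zero gradient on the sample. Up to a constant, it is a linear combination of the functions $\cos2u_l$ and $\cos(u_l\pm u_{l'})$ with $l<l'$. These are $k^2\le2m$ sine neurons with bias $\pi/2$. Thus $G_u^2$ is a difference of two members of $\mathcal N_m$. ∎

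## B Additional Remarks on Theorem 2

**Remark 1.** Theorem 2 concerns exact agreement and is not a generalization error bound. The constants in Corollary 2 are not explicit, and we make no claim that they are moderate.

**Remark 2.** The theorem concerns generic feature vectors. It does not cover features confined to a lower-dimensional set, or an extractor trained on the same sample. Theorem 1 holds for every sample, so the lower bound applies in both of these situations.
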